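\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\setcitestyle{aysep={}}

\renewcommand{\top}{\mathrm{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Exact Identifiability Conditions for PO2PLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data integration models divide the variation in two datasets into joint, data-specific and noise parts. This division can be interpreted only if the distribution of the data determines it. For probabilistic two-way orthogonal partial least squares (PO2PLS), identifiability is known when the loading vectors of each dataset are linearly independent and fewer than its variables, and the cross-covariance has distinct nonzero singular values. We replace these sufficient conditions by exact ones. Almost every parameter is identifiable if and only if each dataset, with $p$ variables, $r$ joint and $r_x$ specific components, satisfies $r<p$ and $\binom{p-r_x+1}{2}>r+1$, or has $(p,r,r_x)=(3,2,1)$. The joint part therefore uses up about $\sqrt{2r}$ dimensions instead of $r$, and a dataset can carry nearly twice as many components as variables. We also characterize the loadings that are identifiable for all values of the variances, both with and without ties among the singular values. The threshold is extended to unequal noise variances. Below it, the maximum likelihood estimator is shown to be asymptotically normal at almost every parameter.
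\end{abstract}

\section{Introduction}

When two omics datasets $x$ and $y$ are measured on the same subjects, a central question is how much of their variation is shared. The PO2PLS model of \citet{B21} addresses this question with $r$ joint components, $r_x$ and $r_y$ specific components, and isotropic noise. Its output includes loadings, proportions of joint variation, and regression coefficients that link the two sets of joint components. All of these presuppose that the parameters are identifiable.

Theorem 2.1 of \citet{B21} gives identifiability under two assumptions. The nonzero singular values of the cross-covariance must be distinct. Moreover, the joint and specific loading vectors of each dataset must be linearly independent and fewer than its variables. The second assumption is restrictive for a small panel, such as the 20 glycans analyzed in that paper, because every joint component displaces a specific one. We determine how far the two assumptions can be relaxed.

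Several related models have been studied. Probabilistic PLS \citep{B18} has no specific components, and the recent estimation theory of \citet{HW26} retains its identifiability assumptions. \citet{EV22} allow arbitrary residual covariances and recover the joint loadings from the cross-covariance, without splitting the residual into specific and noise parts. \citet{A25} identifies a PLS regression model with unequal noise variances by making all communalities equal. \citet{S24} give generic conditions for multi-channel factor analysis, where the same common factors enter every dataset. \citet{CX26} characterize the identifiable block structures of a latent variable model, assuming that the loading matrix of each block has full column rank. To our knowledge, no result covers PO2PLS beyond its original assumptions.

For a single dataset, the closest results come from factor analysis. \citet{AR56} gave a sufficient condition on the loadings, which requires fewer than half as many factors as variables. Up to the parameter count of \citet{L37}, almost every parameter is locally identifiable \citep{S85}, and strictly below it almost every parameter is globally identifiable \citep{BtB97}. At the bound, two solutions can coexist \citep{WW39}. When $r=p-1$, our problem for $x$ becomes factor analysis in a rotated basis, and our bounds reduce to these classical ones. For generic uniqueness we use the stress matrix argument of rigidity theory \citep{C05}, which was carried over to matrix completion by \citet{SC10} and \citet{KTT15}. The work lies in constructing the required matrix when the joint loadings are constrained to be orthonormal.

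This paper makes three contributions. First, we decide for every choice of $(p,q,r,r_x,r_y)$ whether almost every PO2PLS parameter is identifiable, including the cases where the parameter count is an equality. Second, we give necessary and sufficient conditions on the loadings for identifiability at all variances, with and without ties. Third, we extend the threshold to unequal noise variances and derive its consequences for likelihood inference. Section \ref{sec:model} contains the model and the results, and Section \ref{sec:ex} illustrates them. A discussion follows. All proofs are in the Appendix.

\section{PO2PLS: model and identification}
\label{sec:model}

\subsection{The model}

The PO2PLS model for row vectors $x\in\RR^p$ and $y\in\RR^q$ is
\begin{equation}
x=tW^\top+t_\perp W_\perp^\top+e,\qquad y=uC^\top+u_\perp C_\perp^\top+f,\qquad u=tB+h .
\end{equation}
Each of $W$ ($p\times r$), $C$ ($q\times r$), $W_\perp$ ($p\times r_x$) and $C_\perp$ ($q\times r_y$) has orthonormal columns. The vectors $t,t_\perp,u_\perp,h,e,f$ are independent and normal with mean zero. The covariance matrices $\Sigma_t,\Sigma_{t_\perp},\Sigma_{u_\perp}$ and the matrix $B$ are diagonal with positive diagonal entries, and $\Sigma_h$ is diagonal and nonnegative. The noise covariances are $\sigma_e^2I_p$ and $\sigma_f^2I_q$, with $\sigma_e^2,\sigma_f^2>0$. On the dimensions we assume only $1\le r\le\min(p,q)$, $0\le r_x\le p$ and $0\le r_y\le q$.

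Put $\Gamma=\Sigma_tB=\diag(\gamma_1,\dots,\gamma_r)$ and $\Sigma_u=B^2\Sigma_t+\Sigma_h$. Denote the specific covariances by $L_x=W_\perp\Sigma_{t_\perp}W_\perp^\top$ and $L_y=C_\perp\Sigma_{u_\perp}C_\perp^\top$. The covariance matrix $\Sigma_\theta$ of $(x,y)$ has blocks
\begin{equation}
\begin{gathered}
\Sigma_x=W\Sigma_tW^\top+L_x+\sigma_e^2I_p,\qquad
\Sigma_y=C\Sigma_uC^\top+L_y+\sigma_f^2I_q,\\
\Sigma_{xy}=W\Gamma C^\top .
\end{gathered}
\label{eq:cov}
\end{equation}
We take $\theta=(W,C,L_x,L_y,\Gamma,\Sigma_t,\Sigma_u,\sigma_e^2,\sigma_f^2)$ as the parameter and write $\Theta$ for its range. It determines $B=\Gamma\Sigma_t^{-1}$ and $\Sigma_h=\Sigma_u-\Gamma^2\Sigma_t^{-1}$. The constraint on $\Sigma_h$ reads $\gamma_j^2\le\sigma^2_{t_j}\sigma^2_{u_j}$, so $x$ and $y$ play symmetric roles.

\begin{definition}
Two parameters are equivalent if they differ only by a permutation of the joint components and by simultaneous sign changes of corresponding columns of $W$ and $C$. A parameter $\theta$ is identifiable if every $\theta'\in\Theta$ with $\Sigma_{\theta'}=\Sigma_\theta$ is equivalent to $\theta$. It is locally identifiable if it is isolated among such $\theta'$.
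\end{definition}

The matrix $L_x$ determines $\Sigma_{t_\perp}$ and $W_\perp$, up to order and signs, exactly when the entries of $\Sigma_{t_\perp}$ are distinct. The same holds for $L_y$. Any statement about individual specific loadings needs this proviso, including that of \citet{B21}. In the present notation their two assumptions are
\begin{itemize}
\item[(A1)] $\gamma_1,\dots,\gamma_r$ are distinct;
\item[(A2)] $\rank[W\ W_\perp]=r+r_x<p$ and $\rank[C\ C_\perp]=r+r_y<q$.
\end{itemize}
Our definition imposes neither assumption on the competing parameter $\theta'$.

\subsection{Identifiability of PO2PLS}

We start with the number of components that the model can support. Throughout, ``almost every'' refers to Lebesgue measure in local coordinates.

\begin{theorem}
\label{th:generic}
Almost every $\theta\in\Theta$ is identifiable if and only if
\begin{equation}
\left\{\,r<p\ \text{ and }\ \binom{p-r_x+1}{2}>r+1\,\right\}
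\quad\text{or}\quad (p,r,r_x)=(3,2,1),
\label{eq:threshold}
\end{equation}
and the same condition holds for $(q,r,r_y)$.
\end{theorem}

The inequality in \eqref{eq:threshold} can be written as
\[
r_x<p-\tfrac12\left(\sqrt{8r+9}-1\right),
\]
whereas (A2) requires $r_x<p-r$. The largest possible value of $r+r_x$ thus rises from $p-1$ to $2p-\sqrt{2p}+O(1)$.

Theorem \ref{th:generic} leaves out a null set, while (A2) is a guarantee for given loadings and all variances. We next find the weakest guarantee of that kind. A \emph{loading configuration} is a quadruple $(W,C,V_x,V_y)$, where $V_x=\col W_\perp$ and $V_y=\col C_\perp$ are the specific column spaces. Let $w_1,\dots,w_r$ be the columns of $W$. Define
\[
E_0=(\col W)^\perp,\qquad E_j=\operatorname{span}(w_j)\ \ (1\le j\le r),\qquad E(J)=\bigoplus_{j\in J}E_j .
\]

\begin{definition}
An exchange for $(W,V_x)$ is a pair of disjoint sets $J_+,J_-\subseteq\{0,\dots,r\}$, with $J_-\ne\emptyset$, such that
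\begin{equation}
E(J_-)\subseteq V_x+E(J_+)\quad\text{and}\quad
\dim\{V_x+E(J_+)\}\le r_x+\dim E(J_-).
\label{eq:exchange}
\end{equation}
Exchanges for $(C,V_y)$ are defined in the same way.
\end{definition}

An exchange allows the specific part to gain variance along $E(J_+)$ and lose variance along $E(J_-)$ while keeping its rank. Whether one exists is decided by finitely many rank computations.

\begin{theorem}
\label{th:all}
\textup{(a)} Fix a loading configuration. Every $\theta$ that has this configuration and satisfies \textup{(A1)} is identifiable if and only if neither $(W,V_x)$ nor $(C,V_y)$ has an exchange.

\textup{(b)} If $r<p$ and $r_x+\min(r,r_x)<p$, almost every $(W,V_x)$ has no exchange. Otherwise almost every $(W,V_x)$ has an exchange.
\end{theorem}

For loadings in general position, $r$ in the bound $r+r_x<p$ may therefore be replaced by $\min(r,r_x)$, provided $r<p$. In particular, if $r_x<p/2$, any $r<p$ is allowed.

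Alternatively, one can keep (A2) and weaken (A1). Call $(\sigma^2_{t_j},b_j,\sigma^2_{h_j})$ the \emph{profile} of the $j$th joint component. Distinct values of $\gamma_j$ imply distinct profiles, but not conversely.

\begin{theorem}
\label{th:ties}
\textup{(a)} A parameter with two equal profiles is not identifiable.

\textup{(b)} Fix a loading configuration. Every $\theta$ that has this configuration and pairwise distinct profiles is identifiable if and only if \textup{(A2)} holds.
\end{theorem}

Under (A2), a parameter is thus identifiable exactly when its profiles are distinct. It also follows that (A2) excludes exchanges. Hence each of Theorems \ref{th:all} and \ref{th:ties} strictly contains the theorem of \citet{B21}. Table \ref{tab:overview} gives an overview.

\begin{table}[ht]
\centering
\caption{\textbf{Conditions on the dimensions of $x$.} Loadings are in general position and $r<p$. The last row omits the exceptional triple $(3,2,1)$.}
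\label{tab:overview}
\medskip
\begin{tabular}{lll}
\toprule
Result & Variances covered & Condition\\
\midrule
\citet{B21} & all with (A1) & $r_x+r<p$ (sufficient)\\
Theorem \ref{th:ties} & all with distinct profiles & $r_x+r<p$ (exact)\\
Theorem \ref{th:all} & all with (A1) & $r_x+\min(r,r_x)<p$ (exact)\\
Theorem \ref{th:generic} & almost all & $\binom{p-r_x+1}{2}>r+1$ (exact)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Unequal noise variances}
\label{sec:noise}

Suppose the variables of $x$ are partitioned into $g_x$ known nonempty groups, each with its own positive noise variance, and those of $y$ into $g_y$ groups. The original model has $g_x=g_y=1$. Arbitrary diagonal noise corresponds to $g_x=p$ and $g_y=q$. Enlarge $\theta$ accordingly and put
\[
\delta_x=\binom{p-r_x+1}{2}-r-g_x,\qquad
\delta_y=\binom{q-r_y+1}{2}-r-g_y .
\]

\begin{theorem}
\label{th:noise}
\textup{(a)} If $r=\min(p,q)$ or $\min(\delta_x,\delta_y)<0$, almost every $\theta$ fails to be locally identifiable. Otherwise almost every $\theta$ is locally identifiable.

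\textup{(b)} If $r<\min(p,q)$ and $\min(\delta_x,\delta_y)>0$, almost every $\theta$ is identifiable.

\textup{(c)} Let $r<p$ and $\delta_x=0$. If $p\le2r_x$, there is a nonempty open set of parameters that are not identifiable. The inequality $p\le 2r_x$ is automatic when $p\ge12$. The same statements hold for $y$.
\end{theorem}

For $p,q\ge12$, the condition in (b) is therefore necessary and sufficient, whatever the sizes of the groups.

\subsection{Maximum likelihood estimation and inference}

\citet{B21} derive asymptotic normality of the maximum likelihood estimator in their setting. This property extends to the larger range found here, and $\delta_x$ and $\delta_y$ appear as degrees of freedom.

\begin{corollary}
\label{cor:mle}
Under the conditions of Theorem \ref{th:noise}\textup{(b)}, the following holds for almost every $\theta$, as the number $N$ of independent observations tends to infinity with all dimensions fixed. With probability tending to one, the likelihood has a global maximizer $\hat\theta$ over $\Theta$. For a suitable choice of order and signs, $\sqrt N(\hat\theta-\theta)$ is asymptotically normal in local coordinates, with mean zero and covariance equal to the inverse Fisher information. The likelihood ratio statistic against an unrestricted covariance matrix converges in distribution to $\chi^2$ with
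\[
(p-r)(q-r)+\delta_x+\delta_y
\]
degrees of freedom.
\end{corollary}

\section{Illustrations}
\label{sec:ex}

\subsection{A panel of twenty variables}

Table \ref{tab:twenty} evaluates the bounds for $q=20$, the size of the glycomics dataset of \citet{B21}. Assumption (A2) allows at most 19 components in total. Theorem \ref{th:generic} allows up to 33. With a separate noise variance for each variable, up to 30 are still possible.

\begin{table}[ht]
\centering
\caption{\textbf{Largest number $r_y$ of specific components for $q=20$.}}
\label{tab:twenty}
\medskip
\begin{tabular}{lcccc}
\toprule
 & $r=5$ & $r=10$ & $r=15$ & $r=19$\\
\midrule
Assumption (A2) & 14 & 9 & 4 & 0\\
Theorem \ref{th:all}(b) & 14 & 9 & 9 & 9\\
Theorem \ref{th:generic} & 16 & 15 & 14 & 14\\
Theorem \ref{th:noise} with $g_y=20$ & 13 & 12 & 12 & 11\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Two solutions on the boundary}

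For $(p,r,r_x)=(4,2,2)$, the two sides of the inequality in \eqref{eq:threshold} are equal. Let $W$ consist of the first two coordinate vectors. Take $L_x=FF^\top$ and $L_x'=F'F'^\top$, where
\[
F^\top=\begin{pmatrix}1&1&4&4\\7&-7&8&-8\end{pmatrix},\qquad
F'^\top=\begin{pmatrix}4&4&1&1\\8&-8&7&-7\end{pmatrix}.
\]
Then $L_x'-L_x=30\diag(1,1,-1,-1)$, and so
\[
W\diag(62,61)W^\top+L_x+I_4=W\diag(2,1)W^\top+L_x'+31I_4 .
\]
Both decompositions are compatible with $\Gamma=\diag(1,1/2)$ and $\Sigma_u=I_2$, so they give the same distribution of $(x,y)$. Out of a total variance of 387 in $x$, the first attributes 123 to the joint part and the second attributes 3. By Theorem \ref{th:noise}, these dimensions admit an open set of non-identifiable parameters, although almost every parameter is locally identifiable.

\section{Discussion}

We have determined the dimensions for which PO2PLS is identifiable almost everywhere, and the loadings for which it is identifiable at all variances. The gain over (A2) has a simple source. Under (A1), the cross-covariance already gives the individual columns of $W$. Each joint component then adds a single unknown to $\Sigma_x$, whereas the rank of $L_x$ imposes $\binom{p-r_x+1}{2}$ constraints. When ties are allowed, the cross-covariance may give only the column space of $W$, and (A2) becomes necessary for a guarantee at all variances.

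The results also bear on the choice of the numbers of components. The number $r$ is the rank of $\Sigma_{xy}$. Our proofs of identifiability exclude competitors with fewer specific components, so $r_x$ and $r_y$ are identified as the smallest values that reproduce $\Sigma_\theta$. Corollary \ref{cor:mle} provides a test of fit for a given choice.

Some questions remain open. Theorem \ref{th:generic} covers all dimensions of the original model, but for the extension to $g_x\ge2$ we have not decided the finitely many boundary cases with $\delta_x=0$ and $2r_x<p\le11$. We have not classified generic identifiability within submodels that force ties and violate (A2). Finally, Corollary \ref{cor:mle} keeps $p$ and $q$ fixed and does not give error rates in growing dimension.

\appendix
\section{APPENDIX: Proofs}

We work with the noise groups of Section \ref{sec:noise} and argue for $x$; the arguments for $y$ are the same. Write $m=r_x$, $k=p-m$, $g=g_x$, $d=r+g$ and $\delta=\delta_x$. Let $D_1,\dots,D_g$ be the coordinate projections onto the groups, so that $\sum_lD_l=I_p$. For $a\in\RR^d$ put
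\[
\alpha_W(a)=\sum_{j=1}^ra_jw_jw_j^\top+\sum_{l=1}^ga_{r+l}D_l ,
\]
and let $\cA_W$ be the range of $\alpha_W$. Then $\Sigma_x=\alpha_W(v)+L_x$, where $v$ lists the joint and noise variances. Let $\cM$ be the manifold of positive semidefinite $p\times p$ matrices of rank $m$. Symmetric matrices carry the trace inner product, and $A|_K$ denotes the quadratic form of $A$ restricted to a subspace $K$.

\subsection{Reduction to one dataset}

Call $L\in\cM$ \emph{unique for $W$} if $a=0$ is the only vector for which $L+\alpha_W(a)$ is positive semidefinite of rank at most $m$.

\begin{lemma}
\label{lem:reduce}
\textup{(a)} If $\Sigma_{\theta'}=\Sigma_\theta$, then $W'=WQ$, $C'=CQ$ and $\Gamma=Q\Gamma'Q^\top$ for an orthogonal matrix $Q$. If $\theta$ satisfies \textup{(A1)}, then $Q$ is a signed permutation matrix.

\textup{(b)} If $\theta$ satisfies \textup{(A1)}, $L_x$ is unique for $W$ and $L_y$ is unique for $C$, then $\theta$ is identifiable.

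\textup{(c)} Suppose $a\ne0$ and both $L$ and $L'=L+\alpha_W(a)$ lie in $\cM$. For any $C$ and $L_y$ there are inequivalent $\theta,\theta'$ with $\Sigma_\theta=\Sigma_{\theta'}$, $L_x=L$ and $L_x'=L'$. They satisfy \textup{(A1)}, have positive definite $\Sigma_h$, and differ only in $(v,L_x)$.
\end{lemma}

\begin{proof}
(a) This is the singular value argument used for probabilistic PLS \citep{B18,EV22}. The matrix $W\Gamma C^\top=W'\Gamma'C'^\top$ has rank $r$, so $W'=WQ$ and $C'=CR$ with $Q$ and $R$ orthogonal. Then $\Gamma=(Q\Gamma'Q^\top)(QR^\top)$. Uniqueness of the polar decomposition gives $Q=R$. The columns of $Q$ are eigenvectors of $\Gamma$, which proves the second claim.

(b) Passing to an equivalent $\theta'$, we may take $Q=I_r$. Then $L_x'=L_x+\alpha_W(v-v')$, so $v'=v$ and $L_x'=L_x$. The same applies to $y$.

(c) Choose $v$ so large that $v$ and $v'=v-a$ have positive entries. Take $\Sigma_u=I_r$, any noise variances for $y$, and distinct, sufficiently small $\gamma_j>0$. The two parameters share $\Gamma$ and have $v\ne v'$, so they are inequivalent.
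\end{proof}

The next lemma describes the possible differences between two specific covariances.

\begin{lemma}
\label{lem:inertia}
Let $K\subseteq\RR^p$ have dimension $k$, let $\Delta$ be symmetric, and put $s=\dim\Delta K$. Consider the conditions
\begin{itemize}
\item[\textup{(i)}] $z^\top\Delta z>0$ for every $z\in K$ with $\Delta z\ne0$;
\item[\textup{(ii)}] $\Delta$ has at least $s$ negative eigenvalues.
\end{itemize}
If $L\in\cM$ has kernel $K$ and $L+\Delta$ is positive semidefinite of rank at most $m$, then \textup{(i)} and \textup{(ii)} hold. Conversely, if they hold, there is an $L\in\cM$ with kernel $K$ such that $L+\Delta\in\cM$.
\end{lemma}

\begin{proof}
Let $K_0=K\cap\ker\Delta$, which has dimension $k-s$. For the first claim, put $L'=L+\Delta$ and $K'=\ker L'$. For $z\in K$ we have $\Delta z=L'z$. Since $L'$ is positive semidefinite, this gives (i). It also gives $K\cap K'=K_0$. As $\dim K'\ge k$, a complement of $K_0$ in $K'$ has dimension at least $s$. Its nonzero vectors lie outside $K$ and satisfy $z^\top\Delta z=-z^\top Lz<0$. This proves (ii).

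For the converse, write $K=K_0\oplus K_1$. By (i), $\Delta|_{K_1}$ is positive definite. By (ii) and Sylvester's law of inertia, the $\Delta$-orthogonal complement of $K_1$ contains an $s$-dimensional subspace $K_2$ on which $\Delta$ is negative definite. The $\Delta$-orthogonal complement of $K_1\oplus K_2$ contains $K_0$; write it as $K_0\oplus K_3$. On $\RR^p=K_0\oplus K_1\oplus K_2\oplus K_3$, the quadratic form of $\Delta$ is
\[
0\oplus\Delta_1\oplus(-\Delta_2)\oplus\Delta_3,
\]
with $\Delta_1$ and $\Delta_2$ positive definite. Choose a form $G$ on $K_3$ such that $G$ and $G+\Delta_3$ are positive definite. Let $L$ be the matrix of the form $0\oplus0\oplus\Delta_2\oplus G$. Its kernel is $K$. The form of $L+\Delta$ is $0\oplus\Delta_1\oplus0\oplus(G+\Delta_3)$, which is positive semidefinite with the $k$-dimensional kernel $K_0\oplus K_2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:all}}

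Here $g=1$. Write $V=V_x$ and $K=V^\perp$. Let $P_j$ and $P(J)$ be the orthogonal projections onto $E_j$ and $E(J)$. The invertible substitution $c_0=a_{r+1}$, $c_j=a_j+a_{r+1}$ gives $\alpha_W(a)=\sum_{j=0}^rc_jP_j$. We shall use
\begin{equation}
K\cap\ker P(J)=\{V+E(J)\}^\perp,\qquad \dim P(J)K=\dim\{V+E(J)\}-m .
\label{eq:dims}
\end{equation}

(a) Suppose some $L$ with column space $V$ is not unique for $W$. By Lemma \ref{lem:inertia}, there is $c\ne0$ such that $\Delta=\sum_jc_jP_j$ satisfies (i) and (ii). Put $J_+=\{j:c_j>0\}$ and $J_-=\{j:c_j<0\}$. If $z\in K$ and $P(J_+)z=0$, then $z^\top\Delta z\le0$. By (i), $\Delta z=0$, and hence $P(J_-)z=0$. In view of \eqref{eq:dims}, this says that $E(J_-)\subseteq V+E(J_+)$. Since $\ker\Delta=\ker P(J_+\cup J_-)$, it follows that
\begin{equation}
s=\dim\{V+E(J_+)\}-m .
\label{eq:s}
\end{equation}
The matrix $\Delta$ has $\dim E(J_-)$ negative eigenvalues, so (ii) is the inequality in \eqref{eq:exchange}. If $J_-\ne\emptyset$, we have found an exchange. If $J_-=\emptyset$, then $s=0$, so $E(J_+)\subseteq V$ and $(\emptyset,J_+)$ is an exchange. Thus, in the absence of exchanges, every $L$ with column space $V$ is unique for $W$. Lemma \ref{lem:reduce}(b) gives sufficiency.

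Conversely, let $(J_+,J_-)$ be an exchange. On $K$, the equation $P(J_+)z=0$ implies $P(J_-)z=0$. Hence there is $\lambda\ge0$ with $\|P(J_-)z\|^2\le\lambda\|P(J_+)z\|^2$ for all $z\in K$. The matrix $\Delta=(\lambda+1)P(J_+)-P(J_-)$ then satisfies (i). It satisfies (ii) by \eqref{eq:s} and \eqref{eq:exchange}. Its coefficient vector is nonzero because $J_-\ne\emptyset$. Lemmas \ref{lem:inertia} and \ref{lem:reduce}(c) now give a non-identifiable parameter that satisfies (A1) and has the prescribed configuration.

(b) If $r=p$, then $E_0=\{0\}$ and $(\emptyset,\{0\})$ is an exchange. Let $r<p$. For almost every $(W,V)$ we have
\[
\dim\{V+E(J)\}=\min\{p,\,m+\dim E(J)\}\quad\text{for all }J.
\]
Since $E(J_-)\ne\{0\}$, the inclusion in \eqref{eq:exchange} is then equivalent to $\dim E(J_+)\ge k$. Given this, the inequality in \eqref{eq:exchange} is equivalent to $\dim E(J_-)\ge k$. Two such disjoint sets force $p\ge2k$. They also force $r\ge k$, since one of them omits the index $0$. Conversely, if $p\ge 2k$ and $r\ge k$, we may take $J_+=\{1,\dots,k\}$ and let $J_-$ be its complement. These two inequalities together are equivalent to $m+\min(r,m)\ge p$. \qed

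\subsection{Proof of Theorem \ref{th:ties}}

Two profiles are equal exactly when the corresponding triples $(\sigma^2_{t_j},\gamma_j,\sigma^2_{u_j})$ are equal. In that case, rotating the two columns of $W$ and the two columns of $C$ through a common angle preserves \eqref{eq:cov}. This proves (a).

For (b), first assume (A2) and distinct profiles. Let $\Sigma_{\theta'}=\Sigma_\theta$, and take $Q$ from Lemma \ref{lem:reduce}(a). Then
\[
\Delta=L_x'-L_x=WMW^\top+cI_p,\qquad M=\Sigma_t-Q\Sigma_t'Q^\top,\quad c=\sigma_e^2-\sigma_e'^2 .
\]
Since $\dim E_0=p-r>m$, the space $E_0$ contains a unit vector of $\ker L_x$ and a unit vector of $\ker L_x'$. Evaluating the form of $\Delta$ at these vectors gives $c\ge0$ and $c\le0$, so $c=0$. Since $\col W\cap V_x=\{0\}$, the map $W^\top$ sends $K=\ker L_x$ onto $\RR^r$. Condition (i) of Lemma \ref{lem:inertia} therefore makes $M$ positive semidefinite. Then $\Delta$ has no negative eigenvalue, and (ii) gives $\Delta K=\{0\}$. Hence $M=0$ and $L_x'=L_x$. Together with the same argument for $y$, this yields
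\[
\Sigma_t=Q\Sigma_t'Q^\top,\qquad\Gamma=Q\Gamma'Q^\top,\qquad\Sigma_u=Q\Sigma_u'Q^\top .
\]
Each column of $Q$ is a common eigenvector of $\Sigma_t$, $\Gamma$ and $\Sigma_u$. As the triples are distinct, $Q$ is a signed permutation matrix, and $\theta'$ is equivalent to $\theta$.

Now suppose (A2) fails, say for $x$. Choose $\Sigma_t$ with distinct entries, $\sigma_e^2=1$, and any $L_x$ with column space $V_x$. We construct a second decomposition
\[
\Sigma_x=WM'W^\top+L_x'+\sigma_e'^2I_p
\]
with $M'$ positive definite, $L_x'\in\cM$ and $(L_x',\sigma_e'^2)\ne(L_x,1)$. If $V_x$ contains a nonzero vector $z=Wa$, take $M'=\Sigma_t+\varepsilon aa^\top$, $L_x'=L_x-\varepsilon zz^\top$ and $\sigma_e'^2=1$, with $\varepsilon>0$ small. Otherwise $[W\ W_\perp]$ has independent columns, and so $r+m=p$. In that case take
\[
\sigma_e'^2=\tfrac12,\qquad T=\Sigma_x-\tfrac12I_p,\qquad M'=(W^\top T^{-1}W)^{-1},\qquad L_x'=T-WM'W^\top .
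\]
Here $T$ is positive definite, and $T^{-1/2}L_x'T^{-1/2}$ is an orthogonal projection of rank $p-r=m$. Thus $L_x'\in\cM$.

Write $M'=Q\Sigma_t'Q^\top$ with $Q$ orthogonal and $\Sigma_t'$ diagonal, and set $W'=WQ$ and $C'=CQ$. Give both parameters the same $L_y$ and $\sigma_f^2$, with $\Sigma_u=I_r$ and $\Gamma=\gamma I_r$. For small $\gamma>0$ both lie in $\Theta$. They have the same covariance matrix and are inequivalent, and the first has distinct profiles. \qed

\subsection{Construction of a stress matrix}

We use standard facts about semialgebraic sets \citep[Chapters 2 and 9]{BCR98}. A semialgebraic subset of a semialgebraic manifold is null exactly when it has smaller dimension. Semialgebraic maps do not increase dimension. If all fibers of such a map over a set of dimension $b$ have dimension at most $a$, their union has dimension at most $a+b$; the same holds with ``at least'' in both places. Finally, a semialgebraic set of dimension at most $n$ is locally a smooth $n$-dimensional submanifold outside a semialgebraic subset of dimension less than $n$.

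Call a $k$-dimensional subspace $K$ \emph{regular for $W$} if
\begin{itemize}
\item[(R1)] $\alpha_W(a)|_K=0$ implies $a=0$;
\item[(R2)] in case $\delta>0$, some symmetric matrix $\Omega$ orthogonal to $\cA_W$ has $\col\Omega=K$.
\end{itemize}
The matrix $\Omega$ plays the role of the stress matrix in \citet{C05}.

\begin{lemma}
\label{lem:stress}
If $r<p$ and $\delta\ge0$, then $K$ is regular for $W$ for almost every $(W,K)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the noise constraints.} The assumptions give $1\le g<\binom{k+1}{2}$, so $k\ge2$. Put
\[
\cS=\{\Omega=\Omega^\top:\ \col\Omega\subseteq K,\ \tr(\Omega D_l)=0\text{ for all }l\}.
\]
We claim that, for almost every $K$, the space $\cS$ has dimension $\binom{k+1}{2}-g=r+\delta$ and contains a matrix of rank $k$. Write $K=\col Z$ with $Z\in\RR^{p\times k}$, and $\Omega=ZGZ^\top$. The claim says that the matrices $Z^\top D_lZ$ are linearly independent and that their orthogonal complement contains a nonsingular $G$.

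Let $G_0=\diag(1,\dots,1,-1)$, of size $k$. A quadratic form that vanishes at $\xi=(z^\top,1)^\top$ for all unit vectors $z\in\RR^{k-1}$ is a multiple of $G_0$, as one sees by comparing $z$ and $-z$. The matrices $\xi\xi^\top$ therefore span $G_0^\perp$. Choose $g$ independent ones, $\xi_l\xi_l^\top$. Let $Z_0$ have the row $\xi_l^\top$ at one index of group $l$, for each $l$, and zero rows elsewhere. Then $Z_0^\top D_lZ_0=\xi_l\xi_l^\top$. The Gram determinant of the matrices $Z^\top D_lZ$ is thus a nonzero polynomial in $Z$. Where it does not vanish, the projection of $G_0$ onto their orthogonal complement is a rational function of $Z$. This projection equals $G_0$ at $Z_0$, so it is nonsingular for almost every $Z$. The claim follows. Fix such a $K$.

\emph{Step 2: orthonormal frames on a quadric.} Let $\mathcal W$ be the manifold of $p\times r$ matrices with orthonormal columns. We show that, for every symmetric $\Omega\ne0$, the set
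\[
F_\Omega=\{W\in\mathcal W:\ w_j^\top\Omega w_j=0\text{ for }j=1,\dots,r\}
\]
has codimension at least $r$. Put $H_0=\RR^p$ and $H_j=\{w_1,\dots,w_j\}^\perp$. Given the earlier columns, $w_j$ ranges over the unit sphere of $H_{j-1}$, which has dimension $p-j\ge1$. If $\Omega|_{H_{j-1}}\ne0$, the equation $w_j^\top\Omega w_j=0$ removes at least one dimension from that sphere. Hence the part of $F_\Omega$ where $\Omega|_{H_{r-1}}\ne0$ has codimension at least $r$.

On the remaining part, let $j\in\{1,\dots,r-1\}$ be the first index with $\Omega|_{H_j}=0$. A nonzero quadratic form on $H_{j-1}$ vanishes on at most two hyperplanes, so there are at most four choices of $w_j$. The first $j-1$ columns each lose at least one dimension, and the $j$th loses $p-j$. The codimension is at least $p-1\ge r$.

\emph{Step 3: the joint constraints.} Let $\mathcal C\subseteq\cS\setminus\{0\}$ be semialgebraic. By Step 2, the set $\{(\Omega,W):\Omega\in\mathcal C,\ W\in F_\Omega\}$ has dimension at most $\dim\mathcal C+\dim\mathcal W-r$. Project it onto $\mathcal W$, and write $\cS_W=\{\Omega\in\cS:w_j^\top\Omega w_j=0\text{ for all }j\}$. For almost every $W$ we obtain
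\begin{equation}
\dim(\mathcal C\cap\cS_W)\le\dim\mathcal C-r,
\label{eq:fibre}
\end{equation}
where a negative bound means that the set is empty.

The linear space $\cS_W$ is cut out of $\cS$ by $r$ equations, so its dimension is at least $\delta$. Taking $\mathcal C=\cS\setminus\{0\}$ in \eqref{eq:fibre} shows that its dimension equals $\delta$. Now $\cS_W$ is the annihilator of $\{A|_K:A\in\cA_W\}$. The latter space therefore has dimension $\binom{k+1}{2}-\delta=d$, which is (R1).

Next let $\mathcal C$ consist of the nonzero elements of $\cS$ of rank less than $k$. By Step 1 it lies in a proper algebraic subset of $\cS$, so $\dim\mathcal C\le r+\delta-1$. If $\delta>0$, then \eqref{eq:fibre} shows that $\mathcal C$ does not cover $\cS_W\setminus\{0\}$. This is (R2). Fubini's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:noise}}

At a matrix $L$ with kernel $K$, the tangent space of $\cM$ and its orthogonal complement are
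\[
T_L=\{H:H|_K=0\},\qquad T_L^\perp=\{\Omega:\col\Omega\subseteq K\}.
\]
Define $\Phi_W(a,L)=\alpha_W(a)+L$ on $\RR^d\times\cM$. This domain has dimension $n=\binom{p+1}{2}-\delta$. The differential of $\Phi_W$ has range $\cA_W+T_L$, and it is injective exactly when (R1) holds. Call $L$ regular if its kernel is regular. If $r<p$ and $\delta\ge0$, Lemma \ref{lem:stress} shows that for almost every $W$, almost every $L$ is regular.

\medskip\noindent
(a) If $\delta<0$, the differential is nowhere injective, by a comparison of dimensions. The same is true if $r=p$, since then $\sum_jw_jw_j^\top=\sum_lD_l$. The rank of the differential is locally constant outside a null set. There the constant rank theorem gives a nonconstant curve through $(v,L_x)$ on which $\Phi_W$ is constant. If $\Sigma_h$ is positive definite, a short piece of this curve stays in $\Theta$. Hence local identifiability fails almost everywhere.

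In the remaining case, almost every $\theta$ satisfies (A1) and has regular $L_x$ and $L_y$. By Lemma \ref{lem:reduce}(a), a nearby $\theta'$ with the same covariance has the same $W$, $C$ and $\Gamma$. Since an immersion is locally injective, $\theta'=\theta$.

\medskip\noindent
(b) Let $r<p$ and $\delta>0$. Fix $W$ for which almost every $L$ is regular. We prove that almost every $L$ is unique for $W$; Lemma \ref{lem:reduce}(b) then gives the result.

Let $Y$ be the image of $\Phi_W$. There is a semialgebraic set $Y_0$ of dimension less than $n$ that contains
\begin{itemize}
\item all $\Phi_W(a,L)$ with $L$ not regular;
\item all $\alpha_W(a)+L$ with $L$ positive semidefinite of rank less than $m$;
\item all points of $Y$ near which $Y$ is not a smooth $n$-dimensional submanifold.
\end{itemize}
On the regular part of its domain, $\Phi_W$ has discrete fibers. Thus $\Phi_W^{-1}(Y_0)$ has dimension less than $n$. For almost every $L$ there is consequently an $a$ with $\Phi_W(a,L)\notin Y_0$.

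Take such an $L$, and suppose $L'=L+\alpha_W(b)$ is positive semidefinite of rank at most $m$. Then $\Phi_W(a,L)=\alpha_W(a-b)+L'$. By the choice of $Y_0$, both $L$ and $L'$ are regular elements of $\cM$. The differentials of $\Phi_W$ at $(a,L)$ and $(a-b,L')$ are injective and map into the same $n$-dimensional tangent space of $Y$. Hence
\[
\cA_W+T_L=\cA_W+T_{L'} .
\]
The matrix $\Omega$ given by (R2) for $K=\ker L$ is orthogonal to the left side, and so to $T_{L'}$. It follows that $K=\col\Omega\subseteq\ker L'$. Therefore $\alpha_W(b)=L'-L$ vanishes on $K$, and (R1) gives $b=0$.

\medskip\noindent
(c) Let $r<p$ and $\delta=0$, so that $k\ge2$. The inequality $p\le2m$ is the same as $p\ge2k$. If it fails, then
\[
\binom{k+1}{2}=r+g\le2p-1\le4k-3,
\]
which gives $k\le6$ and $p\le11$. This proves the statement about $p\ge12$.

Assume $p\ge2k$. We first show that, for almost every $W$, some $\Delta\in\cA_W$ has at least $k$ positive and at least $k$ negative eigenvalues. There are three cases.
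\begin{itemize}
\item If $r\ge k$, take $\Delta=2\sum_{j\le k}w_jw_j^\top-I_p$.
\item If $r<k$ and at least $k-r$ groups are singletons, add $k-r$ of their projections to $WW^\top$. For almost every $W$ the sum is positive semidefinite of rank $k$. Subtract $\varepsilon I_p$ with $\varepsilon>0$ small.
\item Otherwise the number of groups of size at least two is at least $g-(k-r-1)=\binom k2+1\ge2\lceil k/2\rceil$. Add the projections of $\lceil k/2\rceil$ of these groups and subtract those of $\lceil k/2\rceil$ others.
\end{itemize}

Fix $W$ for which such a $\Delta$ exists and almost every $K$ is regular. The $k$-dimensional subspaces on which $\Delta$ is positive definite form a nonempty open set, so one of them, $K$, is regular. Lemma \ref{lem:inertia}, with $s=k$, gives $L\in\cM$ with kernel $K$ and $L'=L+\Delta\in\cM$. Let $\theta$ and $\theta'$ be the parameters supplied by Lemma \ref{lem:reduce}(c).

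Since $\delta=0$ and $K$ is regular, the differential of $\Phi_W$ at $(v,L)$ is bijective. Let $\theta''$ be any parameter sufficiently close to $\theta'$. Its loading matrix $W''$ is close to $W$, and its block $\Sigma_x''$ is close to $\Phi_W(v,L)$. By the implicit function theorem, $\Sigma_x''=\Phi_{W''}(\tilde v,\tilde L)$ for some $(\tilde v,\tilde L)$ close to $(v,L)$. Replace $(v'',L_x'')$ by $(\tilde v,\tilde L)$ in $\theta''$. The result is close to $\theta$, so it lies in $\Theta$, and it has covariance $\Sigma_{\theta''}$. It is not equivalent to $\theta''$, because $\tilde L$ is close to $L$ while $L_x''$ is close to $L'\ne L$. Thus no parameter in a neighborhood of $\theta'$ is identifiable. \qed

\subsection{Proof of Theorem \ref{th:generic}}

Take $g=1$ and suppose \eqref{eq:threshold} holds. Then $L_x$ is unique for $W$ for almost every $(W,L_x)$. If $\delta>0$, this was shown in the proof of Theorem \ref{th:noise}(b). For $(3,2,1)$ it follows from the proof of Theorem \ref{th:all}, since $m+\min(r,m)=2<3$. Applying this to both datasets, Lemma \ref{lem:reduce}(b) gives sufficiency.

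Suppose \eqref{eq:threshold} fails. If $r=p$ or $\delta<0$, apply Theorem \ref{th:noise}(a). Otherwise $\delta=0$, $k\ge2$ and $p\ge r+1=k(k+1)/2$. The inequality $p<2k$ would force $k=2$ and $(p,r,m)=(3,2,1)$, which is excluded. So $p\ge2k$, and Theorem \ref{th:noise}(c) gives a non-identifiable set of positive measure. \qed

\subsection{Proof of Corollary \ref{cor:mle}}

Almost every $\theta$ satisfies (A1), has positive definite $\Sigma_h$, and has specific covariances that are regular and unique. Fix such a $\theta$. Simple nonzero singular values and their singular vectors depend smoothly on the matrix. A tangent vector at $\theta$ that leaves $\Sigma_{xy}$ unchanged therefore leaves $W$, $C$ and $\Gamma$ unchanged. If it also leaves $\Sigma_x$ and $\Sigma_y$ unchanged, it is zero by (R1). So $\theta\mapsto\Sigma_\theta$ is an immersion at $\theta$, and the Fisher information is nonsingular.

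Suppose $\Sigma_{\theta_i}\to\Sigma_\theta$. All terms in the diagonal blocks of \eqref{eq:cov} are positive semidefinite, so the sequence $\theta_i$ is bounded. Any limit point reproduces $\Sigma_\theta$ and has specific covariances of ranks at most $r_x$ and $r_y$. Its matrix $\Gamma$ is positive definite, since $\rank\Sigma_{xy}=r$. The proof of Lemma \ref{lem:reduce}(a) and (b) applies to such a point and shows that it is equivalent to $\theta$. Near $\Sigma_\theta$, the set of all model covariances is thus an embedded submanifold, parameterized by a neighborhood of $\theta$.

Let $S$ be the sample second moment matrix. Maximizing the likelihood amounts to minimizing
\[
\rho(S,\Sigma)=\tr(S\Sigma^{-1})-\log\det(S\Sigma^{-1})-(p+q).
\]
Almost surely $S\to\Sigma_\theta$, and the compact sets $\{\Sigma:\rho(S,\Sigma)\le\rho(S,\Sigma_\theta)\}$ shrink to $\{\Sigma_\theta\}$. An embedded submanifold is locally closed, so a global maximizer eventually exists, and it is consistent up to equivalence. The normal and $\chi^2$ limits now follow from the theory of consistent maximum likelihood estimators in smooth models with nonsingular information \citep[Theorems 5.39 and 16.7]{vdV98}.

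The number of degrees of freedom is the codimension of the model. The triple $(W,C,\Gamma)$ has dimension $r(p+q-r)$, and the other parameters have dimension $\binom{p+1}{2}-\delta_x+\binom{q+1}{2}-\delta_y$. Subtracting both from $\binom{p+q+1}{2}$ leaves $(p-r)(q-r)+\delta_x+\delta_y$. \qed

\end{document}
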